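# Local Convergence of the SQP Method with Powell's Damped BFGS Update at Strongly Regular Solutions of Constrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

The sequential quadratic programming method with Powell's damped BFGS update is studied for constrained finite minimax problems, which include all smooth nonlinear programs. Its local convergence is proved when the Hessian of the Lagrangian may be indefinite, a case that to our knowledge has been open since 1978. The assumptions are Lipschitz second derivatives, linear independence of the active gradients, and strong second-order sufficiency. Any positive definite initial matrix is allowed, and the neighborhood of convergence depends on bounds for this matrix and its inverse. With unit steps, or with an arc search and a second-order correction, the error after $k$ iterations is at most $(C\ln k/k)^{k/2}$. With an ordinary line search, R-linear convergence is obtained. Both searches use an exact penalty function with a sufficiently large fixed parameter. Strict complementarity is not required, and nothing is assumed about the updated matrices, which can be unbounded.

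## 1. Introduction

This paper deals with the constrained finite minimax problem

$$\begin{aligned}\min_{x\in R^n}\quad &F(x)=\max\{f_i(x)\mid i\in I\},\\ \text{s.t.}\quad &g_j(x)\le 0,\quad j\in J,\qquad h_l(x)=0,\quad l\in L,\end{aligned}\tag{1}$$

where $I\neq\emptyset$, $J$, and $L$ are disjoint finite sets. When $I$ has one element, (1) is the general nonlinear program. We write $c_i$, $i\in T=I\cup J\cup L$, for all the functions in (1), and $\mathcal L(x,\lambda)=\lambda^Tc(x)$ for the Lagrangian. We put $\chi_i=1$ for $i\in I$ and $\chi_i=0$ otherwise.

Sequential quadratic programming (SQP) is a standard approach to (1) (see [1–3]). Given a point $x$ and a symmetric positive definite matrix $H$, it obtains a direction from the subproblem

$$\begin{aligned}\min_{d,z}\quad &z+\tfrac12d^THd,\\ \text{s.t.}\quad &c_i(x)+\nabla c_i(x)^Td\le\chi_iz,\quad i\in I\cup J,\\ &c_i(x)+\nabla c_i(x)^Td=0,\quad i\in L.\end{aligned}\tag{2}$$

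Let $s$ be the step taken and $y$ the corresponding change in the gradient of the Lagrangian. The Hessian of the Lagrangian can be indefinite at a solution, so $s^Ty$ can be negative arbitrarily close to it. To keep $H$ positive definite, Powell [4] introduced the damped BFGS update

$$\begin{gathered}U(H,s,y)=H-\frac{Hss^TH}{s^THs}+\frac{\bar y\bar y^T}{s^T\bar y},\qquad \bar y=\theta y+(1-\theta)Hs,\\ \theta=\frac{1-\sigma}{1-\min\{\sigma,\ s^Ty/s^THs\}},\end{gathered}\tag{3}$$

with $\sigma=0.2$. This formula is used in well-known codes such as NLPQL [5] and SLSQP [6].

However, the convergence theory has not covered it. For example, Wang and Luo [1] compute with Powell's formula, but their analysis assumes that the matrices are uniformly positive definite, that they converge, and that they satisfy a projected Dennis–Moré condition. They also assume strict complementarity and propose its removal as further work. Conditions of Dennis–Moré type characterize superlinear convergence [7], even without strict complementarity [8], but they are hypotheses on the output of the algorithm.

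The classical local theorems for positive definite updates [7, 9] need a positive definite Hessian of the Lagrangian. For the indefinite case, Powell [10] proved an R-superlinear rate, with the convergence of the iterates among his hypotheses. The lack of a local convergence theorem for (3) is discussed in [11, 12]. Such theorems have been obtained for other methods, which update a reduced Hessian [13–15] or the Hessian of an augmented Lagrangian [12].

In this paper, local convergence is proved for the update (3) itself. We assume Lipschitz second derivatives, linear independence, and strong second-order sufficiency, the usual conditions for strong regularity [16]. For every positive definite $H_0$, the method converges from all starting points in a neighborhood of the solution $x^*$, whose size depends on $H_0$. With unit steps, or with a corrected arc search on an exact penalty function, it satisfies

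$$\|x^k-x^*\|\le\left(\frac{C\ln k}{k}\right)^{k/2},\qquad k\ge2.$$

With an uncorrected line search, we prove an R-linear rate. No update is skipped, no matrix is reset, and strict complementarity is not needed. The result cannot be obtained by verifying the usual uniform bounds on the matrices, because Example 12 shows that these bounds can fail.

The proof rests on one observation: if $y=Ms$ for a symmetric matrix $M$, *possibly indefinite*, then (3) preserves the inequality $M\preceq\mu H$ for every $\mu\ge1$. For undamped updates and positive definite $M$, this follows from Fletcher's eigenvalue monotonicity [17]. The inequality implies that one update can multiply a certain determinant potential by at most a constant. Steps nearly tangent to the strongly active constraints decrease this potential, up to small errors. Every other step, except possibly the first, is superlinearly shorter than its predecessor, which compensates for its effect on the matrix.

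Determinant potentials for BFGS were developed by Byrd and Nocedal [18] and by Rodomanov and Nesterov [19]. From [19] we also take the ideas of measuring progress in the changing metric and of deriving an explicit rate from the arithmetic-geometric mean inequality.

Section 2 states the algorithm, and Section 3 establishes three properties of the update. Local convergence is proved in Section 4, and the superlinear rate in Section 5. Section 6 contains some final remarks.

## 2. Description of the Algorithm

As in [1], the merit function is

$$w(x)=F(x)+r\varphi(x)+r\sum_{l\in L}|h_l(x)|,\qquad \varphi(x)=\max\{0;\ g_j(x),\ j\in J\}.$$

Three step rules are treated together: (R1) unit steps, (R2) a line search, and (R3) an arc search with a second-order correction.

*Algorithm 1.*

*Step 0.* Choose $x^0\in R^n$, a symmetric positive definite $H_0$, parameters $\sigma\in(0,1)$, $\alpha\in(0,1/2)$, $r>0$, and one of the three rules. Set $k=0$.

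*Step 1 (main direction).* Solve (2) at $(x^k,H_k)$ to get $(d^k,z_k)$ and a multiplier vector $\lambda^k$. Stop if $d^k=0$.

*Step 2 (correction).* Under (R1) and (R2), set $\tilde d^k=0$. Under (R3), obtain $\tilde d^k$ from

$$\min_{\tilde d,\tilde z}\ \|\tilde d\|^2\quad\text{s.t.}\quad c_i(x^k+d^k)+\nabla c_i(x^k)^T\tilde d\le\chi_i\tilde z,\quad i\in T,\tag{4}$$

where equality is required whenever $i\in L$ or $\lambda_i^k>0$.

*Step 3 (step length).* Under (R1), set $t_k=1$. Otherwise, let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ with

$$w(x^k+td^k+t^2\tilde d^k)\le w(x^k)-\alpha tD_k,\tag{5}$$

where $D_k$ may be either $(d^k)^TH_kd^k$ or $w(x^k)-z_k$.

*Step 4 (update).* Set $s^k=t_kd^k+t_k^2\tilde d^k$, $x^{k+1}=x^k+s^k$, and

$$y^k=\nabla_x\mathcal L(x^{k+1},\lambda^k)-\nabla_x\mathcal L(x^k,\lambda^k),\qquad H_{k+1}=U(H_k,s^k,y^k).$$

Increase $k$ by one and return to Step 1.

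Subproblem (2) is the standard one, without the perturbation of the inequality constraints used in [1]. The correction (4) is of the least-norm type introduced by Mayne and Polak [20].

## 3. Properties of the Damped Update

Let $E$ denote the identity matrix, and let $\|u\|_A^2=u^TAu$. In this section, $H$ is symmetric positive definite, $s\ne0$, and $H_+=U(H,s,y)$. From (3), we have $0<\theta\le1$ and

$$q:=s^THs,\qquad \rho:=s^T\bar y=\max\{s^Ty,\sigma q\}.$$

The standard BFGS identities give

$$H_+\succ0,\qquad H_+s=\bar y,\qquad \det H_+=\frac{\rho}{q}\det H.\tag{6}$$

Multiplying $s$ and $y$ by the same nonzero number does not change $H_+$.

**Lemma 2.** *Suppose that $y=Ms$, where $M$ is symmetric, and that $M\preceq\mu H$ with $\mu\ge1$. Then $M\preceq\mu H_+$.*

*Proof.* Scale $s$ so that $q=1$. Write an arbitrary vector as $x=u+ts$ with $u^THs=0$, and put $m=s^TMs$ and $\zeta=s^TMu$. Then

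$$x^T(\mu H_+-M)x=u^T(\mu H-M)u+\frac{\mu}{\rho}(\rho t+\theta\zeta)^2-mt^2-2t\zeta.\tag{7}$$

*Case A* ($m\ge\sigma$). Here $\theta=1$ and $\rho=m>0$. Since $\mu\ge1$, the right side of (7) is at least

$$(mt+\zeta)^2/m-mt^2-2t\zeta=\zeta^2/m\ge0.$$

*Case B* ($m<\sigma$). Here $\rho=\sigma$ and $\theta=(1-\sigma)/(1-m)$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $\mu H-M$ gives

$$u^T(\mu H-M)u\ge\zeta^2/(\mu-m).$$

Hence (7) is at least

$$(\mu\sigma-m)t^2+2(\mu\theta-1)t\zeta+\left(\frac{\mu\theta^2}{\sigma}+\frac1{\mu-m}\right)\zeta^2.$$

This quadratic form in $(t,\zeta)$ has a positive leading coefficient, and its determinant equals

$$\mu\left(2\theta-\frac{m\theta^2}{\sigma}-\frac{1-\sigma}{\mu-m}\right).$$

The determinant is nonnegative, because $m\theta/\sigma\le1$ and $(1-\sigma)/(\mu-m)\le\theta$. □

To measure the size of $H$ and of its inverse, define

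$$K(H)=\frac{\det(E+H)^2}{\det H}=\det(2E+H+H^{-1}).$$

Clearly $K(H)\ge\max\{4,\|H\|,\|H^{-1}\|\}$. Up to constants, $\ln K(H)$ is the S-divergence [21] between $H$ and $E$. By (6),

$$\frac{K(H_+)}{K(H)}=\frac{qR^2}{\rho},\qquad\text{where }R=\frac{\det(E+H_+)}{\det(E+H)}.\tag{8}$$

Taking determinants in $E+H_++Hss^TH/q=E+H+\bar y\bar y^T/\rho$, we also get

$$R\left(1+\frac1q\|Hs\|^2_{(E+H_+)^{-1}}\right)=1+\frac1\rho\|\bar y\|^2_{(E+H)^{-1}}.\tag{9}$$

**Lemma 3.** *Under the assumptions of Lemma 2, with $\mu_1=\max\{\mu,\|M\|\}$,*

$$K(H_+)\le\sigma^{-1}(1+4\mu_1^2/\sigma)^2K(H).$$

*Proof.* Let $Q=\mu H-M$. Since $0\preceq Q\preceq\mu_1(E+H)$, we have $Q(E+H)^{-1}Q\preceq\mu_1Q$. Moreover,

$$\bar y=(1-\theta+\theta\mu)Hs-\theta Qs,$$

so $s^T\bar y>0$ implies $\theta s^TQs\le\mu q$. Therefore

$$\|\bar y\|_{(E+H)^{-1}}\le\mu\sqrt q+\sqrt{\mu_1\mu q}\le2\mu_1\sqrt q.$$

Since $\rho\ge\sigma q$, (9) gives $R\le1+4\mu_1^2/\sigma$. Now apply (8). □

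The next lemma treats the pair $y=s$, which will describe tangential steps after a change of variables.

**Lemma 4.** *Let $y=s$ and $\|s\|=1$. Then $K(H_+)=K(H)/(1+a^2)$ for some $a\ge0$, and*

$$1-q\le2a,\qquad \|s\|_{H_+}\le(1+2a)\|s\|_H,\qquad \|(H-E)s\|_{(E+H_+)^{-1}}\le C_\sigma a\|s\|_H,\tag{10}$$

*where $C_\sigma$ depends only on $\sigma$.*

*Proof.* Put $H_\perp=H-Hss^TH/q$, so that $H_\perp\succeq0$ and $H_\perp s=0$. Write $Hs=qs+\eta$ with $\eta^Ts=0$. Let $b=s^TH(E+H)^{-1}s$. By the concavity of $t/(1+t)$,

$$\beta:=\frac{q}{(1+q)b}\ge1.$$

Since $\|Hs\|^2_{(E+H)^{-1}}=q-b$, the rank-one determinant formula gives

$$\frac{\det(E+H_\perp)}{\det(E+H)}=\frac bq=\frac1{(1+q)\beta}.$$

By the same formula, the reciprocal of this ratio equals $1+(q^2+\|\eta\|^2_{(E+H_\perp)^{-1}})/q$. Hence

$$\|\eta\|^2_{(E+H_\perp)^{-1}}=q(1+q)(\beta-1).\tag{11}$$

Now $H_+=H_\perp+\bar y\bar y^T/\rho$ with $\bar y=\rho s+(1-\theta)\eta$, and so

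$$R=\frac1\beta\cdot\frac{1+\rho}{1+q}+\left(1-\frac1\beta\right)\frac{(1-\theta)^2q}{\rho}.\tag{12}$$

*Case A* ($q\le1/\sigma$). Here $\theta=\rho=1$. From (8) and (12),

$$\frac{K(H)}{K(H_+)}=\beta^2\,\frac{(1+q)^2}{4q}\ge1.$$

Thus $a$ is well defined, $|1-q|\le2a\sqrt q$, and $\beta-1\le a^2$. The first two inequalities in (10) follow, since $\|s\|_{H_+}=1$ and $1-\sqrt q\le|1-q|$. As $H_+=H_\perp+ss^T$, (11) gives

$$\|(H-E)s\|^2_{(E+H_+)^{-1}}=\tfrac12(q-1)^2+q(1+q)(\beta-1)\le(3+1/\sigma)a^2q.$$

*Case B* ($q>1/\sigma$). Here $\rho=\sigma q$ and $1-\theta=(\sigma q-1)/(q-1)\le\sigma$. By (12), $R$ is a convex combination of two numbers, neither of which exceeds $2\sigma/(1+\sigma)$. Therefore

$$\frac{K(H)}{K(H_+)}=\frac{\sigma}{R^2}\ge\frac{(1+\sigma)^2}{4\sigma},\qquad a\ge\frac{1-\sigma}{2\sqrt\sigma}.$$

The first two inequalities in (10) hold because $q>1$ and $\rho<q$.

The vector $\bar y$ is a convex combination of $s$ and $Hs$, so $\|\bar y\|^2_{(E+H)^{-1}}\le q$. By (9),

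$$\|Hs\|^2_{(E+H_+)^{-1}}\le\frac{(1+1/\sigma)q}{R}=(1+1/\sigma)\,q\sqrt{\frac{1+a^2}{\sigma}}.$$

Also $\|s\|^2_{(E+H_+)^{-1}}\le q$. Since $a$ has a positive lower bound depending only on $\sigma$, the last inequality in (10) follows. □

## 4. Local Convergence of the Algorithm

Let $x^*$ be a KKT point of (1) with multiplier $\lambda^*$, and denote

$$F^*=F(x^*),\qquad T^*=\{i\in T\mid c_i(x^*)=\chi_iF^*\},\qquad T^+=L\cup\{i\in I\cup J\mid\lambda_i^*>0\}.$$

Thus $x^*$ is feasible, $\nabla_x\mathcal L(x^*,\lambda^*)=0$, $\chi^T\lambda^*=1$, $\lambda^*_i\ge0$ on $I\cup J$, and $\lambda_i^*=0$ outside $T^*$. The following assumptions are in force in Sections 4 and 5.

(H 4.1) The functions $c_i$ have Lipschitz continuous Hessians near $x^*$.

(H 4.2) The vectors $(\nabla c_i(x^*),-\chi_i)$, $i\in T^*$, are linearly independent.

(H 4.3) The matrix $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on

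$$S^*=\{d\mid\nabla c_i(x^*)^Td=0,\ i\in T^+\}.$$

(H 4.4) The penalty parameter satisfies $r>\sum_{j\in J}\lambda_j^*$ and $r>|\lambda_l^*|$ for $l\in L$.

Rule (R1) does not use $r$. In that case we fix any such $r$ for the proofs.

*Normalization.* By (H 4.3) and Finsler's lemma, $W+\tau\sum_{i\in T^+}\nabla c_i(x^*)\nabla c_i(x^*)^T$ is positive definite for some $\tau>0$. Algorithm 1 is invariant under linear changes of variables, except that the norm in (4) becomes another fixed Euclidean norm. This affects only constants below. We may therefore assume that

$$W+\tau\sum_{i\in T^+}\nabla c_i(x^*)\nabla c_i(x^*)^T=E.\tag{13}$$

In particular, $W\preceq E$.

*Conventions.* Fix a number $\bar K\ge K(H_0)$. The letter $C$ denotes positive constants that depend only on the problem, on $\sigma,\alpha,r$, and on $\bar K$.

A pair $(x,H)$ is called *$(K,e)$-bounded* if $K(H)\le K$ and $\|x-x^*\|\le e$. We write $O_*(e^b)$ for a quantity of norm at most $CK^pe^b$, where $p$ is an absolute constant. A statement holds *for small $(K,e)$* if it holds whenever $K^{p_0}e\le\varepsilon_0$, for an absolute constant $p_0$ and some $\varepsilon_0>0$ with the same dependence as $C$. Each lemma has its own $p_0$ and $\varepsilon_0$. For fixed $b>b'$, a quantity $O_*(e^b)$ is at most $e^{b'}$ for small $(K,e)$.

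For a solution $(d,z)$ of (2), define the slacks $\xi_i=c_i(x)+\nabla c_i(x)^Td-\chi_iz$. The KKT conditions of (2) are

$$\begin{gathered}Hd+\nabla_x\mathcal L(x,\lambda)=0,\qquad \chi^T\lambda=1,\qquad \xi_i=0\quad(i\in L),\\ \lambda_i\ge0,\quad \xi_i\le0,\quad \lambda_i\xi_i=0\quad(i\in I\cup J).\end{gathered}\tag{14}$$

**Lemma 5.** *Let $(x,H)$ be $(K,e)$-bounded. For small $(K,e)$, subproblem (2) has a unique solution and multiplier, $\xi_i=0$ on $T^+$, $\lambda_i=0$ outside $T^*$, and*

$$\|d\|\le CKe,\qquad |z-F^*|\le CKe^2,\qquad \|\lambda-\lambda^*\|\le CK^2e.\tag{15}$$

*Proof.* At the pair $(x^*-x,F^*)$, the slacks indexed by $T^*$ are $O(e^2)$. By (H 4.2), a change of size $O(e^2)$ makes them zero, while the other slacks remain negative. Hence (2) is feasible, with optimal value at most $F^*+CKe^2$. Eliminating $z$ gives a strongly convex problem, so the solution exists and is unique.

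Since $(\lambda^*)^T\xi\le0$, the solution satisfies

$$z\ge\mathcal L(x,\lambda^*)+\nabla_x\mathcal L(x,\lambda^*)^Td\ge F^*-Ce^2-Ce\|d\|.$$

Thus $\|d\|^2/(2K)\le CKe^2+Ce\|d\|$, which yields the first two bounds in (15). Consequently, $\xi_i<0$ and $\lambda_i=0$ outside $T^*$. By (14),

$$\sum_{i\in T^*}(\lambda_i-\lambda_i^*)\begin{pmatrix}\nabla c_i(x)\\-\chi_i\end{pmatrix}=\begin{pmatrix}-Hd-\nabla_x\mathcal L(x,\lambda^*)\\0\end{pmatrix}.$$

Together with (H 4.2), this gives the uniqueness of $\lambda$ and the third bound. Finally, $\lambda_i>0$ on $T^+\setminus L$, so $\xi_i=0$ on $T^+$. □

The constraints in $T^*\setminus T^+$ may enter and leave the active set of (2). The next lemma compares two subproblems without identifying their active sets.

**Lemma 6.** *Let $(x,H)$ and $(x',H')$ be $(K,e)$-bounded, with directions $d$ and $d'$, and put $\delta=x'+d'-x-d$. For small $(K,e)$,*

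$$\delta^T\big(H'd'-Hd+W(x'-x)\big)\le O_*(e^3),\qquad \|\delta\|^2=\delta^TW\delta+O_*(e^4).\tag{16}$$

*If $e=\|x-x^*\|$, then also*

$$e\le CK\|d\|.\tag{17}$$

*Proof.* Primes indicate quantities of the second subproblem. By (15) and Taylor expansion at $x^*$,

$$\xi_i'-\xi_i=\nabla c_i(x^*)^T\delta+O_*(e^2),\qquad i\in T.\tag{18}$$

The left side vanishes on $T^+$, so (13) gives the second relation in (16).

Expanding the first equation of (14) for both subproblems and subtracting, we get

$$H'd'-Hd+W(x'-x)+\sum_{i\in T}(\lambda_i'-\lambda_i)\nabla c_i(x^*)=O_*(e^2).$$

Take the inner product with $\delta=O_*(e)$ and use (18). The first relation in (16) follows, since $\lambda'-\lambda=O_*(e)$ and

$$(\lambda'-\lambda)^T(\xi'-\xi)=-(\lambda')^T\xi-\lambda^T\xi'\ge0.$$

For (17), take $(x',H')=(x^*,H)$. Then $d'=0$ and $x^*-x=\delta+d$, so (16) gives

$$\|\delta\|^2\le\delta^T(H-W)d+O_*(e^3).$$

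Hence $e\le\|d\|+\|\delta\|\le CK\|d\|+O_*(e^{3/2})$. The last term is at most $e/2$ for small $(K,e)$. □

Next, define $v(x)=w(x)-\mathcal L(x,\lambda^*)$. Explicitly,

$$v=\sum_{i\in I}\lambda_i^*(F-f_i)+\Big(r-\sum_{j\in J}\lambda_j^*\Big)\varphi+\sum_{j\in J}\lambda_j^*(\varphi-g_j)+\sum_{l\in L}(r|h_l|-\lambda_l^*h_l).$$

Every term is nonnegative, and (H 4.4) implies

$$\varphi(x)+\sum_{i\in T^+}|c_i(x)-\chi_iF(x)|\le Cv(x).\tag{19}$$

We can write $w(x)=\phi(c(x))$ and $v(x)=\phi_0(c(x))$, where $\phi$ and $\phi_0(u)=\phi(u)-(\lambda^*)^Tu$ are convex and Lipschitz. They satisfy

$$\phi(u)=z,\quad \phi_0(u)=0\qquad\text{if }u_i\le\chi_iz\text{ on }T,\text{ with equality on }T^+.\tag{20}$$

**Lemma 7.** *Let $(x,H)$ be $(K,e)$-bounded, let $d\ne0$, and put $q=d^THd/\|d\|^2$. For small $(K,e)$, Steps 2 and 3 are well defined, and their results satisfy*

$$\|\tilde d\|\le C\|d\|^2,\qquad v(x+td+t^2\tilde d)\le C\|d\|^2,\qquad 1-t\le\gamma+C\max\{0,1-q\}.\tag{21}$$

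*Here $\gamma=0$ under (R1) and (R3), and $\gamma\in[0,1)$ is a constant under (R2).*

*Proof.* At $(\tilde d,\tilde z)=(0,z)$, the slacks in (4) are $\xi_i+O(\|d\|^2)$. By (H 4.2), a change of size $O(\|d\|^2)$ restores the values $\xi_i$ on $T^*$. The resulting pair is feasible for (4), which proves the first bound.

Let $\Delta=w(x)-z$. By (14), $z=\lambda^Tc(x)-d^THd$, and hence

$$\Delta=d^THd+v(x)-\sum_{i\in T}(\lambda_i-\lambda_i^*)\big(c_i(x)-\chi_iF(x)\big).$$

Outside $T^+$, we have $\lambda_i-\lambda_i^*\ge0$ and $c_i(x)-\chi_iF(x)\le\varphi(x)$. By (15) and (19), the sum is at most $CK^2e\,v(x)$. Thus

$$\Delta\ge d^THd+\tfrac12v(x).\tag{22}$$

In particular, both choices of $D_k$ in (5) are at most $\Delta$.

For any $t\in[0,1]$, Taylor expansion, convexity, and (20) give

$$\begin{aligned}w(x+td+t^2\tilde d)&\le w(x)-t\Delta+Ct^2\|d\|^2,\\ v(x+td+t^2\tilde d)&\le(1-t)v(x)+Ct^2\|d\|^2.\end{aligned}\tag{23}$$

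Hence the search terminates. If $t=1$ is taken, (21) follows at once.

Suppose that the accepted step is $t<1$. Then $2t$ was rejected, so $\Delta\le Ct\|d\|^2$. By (22), $v(x)\le C\|d\|^2$ and $t\ge q/C$, where we may take $C\ge1$. The first inequality and (23) give the second bound in (21). The second inequality gives the third bound with $\gamma=1-1/C$, which settles (R2).

Under (R3), put $\hat x=x+d+\tilde d$. By (4) and (20), $v(\hat x)\le C\|d\|^3$. Since $(\lambda^*)^T\xi=0$, we have $z=\mathcal L(x,\lambda^*)+\nabla_x\mathcal L(x,\lambda^*)^Td$. Using $W\preceq E$, we obtain

$$w(\hat x)=\mathcal L(\hat x,\lambda^*)+v(\hat x)\le z+(\tfrac12+CKe)\|d\|^2.$$

Rejection of the unit step therefore implies $(1-\alpha)q<1/2+CKe$. As $\alpha<1/2$, it follows that $q\le q_0$ for a constant $q_0<1$. Then $1-t\le(1-q)/(1-q_0)$, which is the third bound with $\gamma=0$. □

We call iteration $k$ *tangential* if $v(x^k)\le\|d^k\|^{3/2}$, and *transversal* otherwise. This distinction is used only in the analysis. Denote

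$$e_k=\|x^k-x^*\|,\quad K_k=K(H_k),\quad \omega_k=\|d^k\|_{H_k},\quad \pi_k=\begin{cases}\omega_k,&k\text{ tangential},\\ \omega_k^{5/6},&k\text{ transversal}.\end{cases}$$

The exponent $5/6$ reserves part of the gain made just before a transversal iteration for that iteration itself.

**Lemma 8.** *There are constants $p_0$, $\varepsilon_0>0$, and $C_1\ge1$ with the following property. Suppose that*

$$0<K_k^{p_0}e_k\le\varepsilon_0,\qquad W\preceq\mu H_k,\qquad 1\le\mu\le\bar K+1.$$

*Then iteration $k$ and the next subproblem are well defined, and*

$$W\preceq(\mu+\pi_k^{1/10})H_{k+1},\tag{24}$$

$$e_j+\|\lambda^j-\lambda^*\|\le C_1K_j^4\pi_j,\qquad j=k,k+1.\tag{25}$$

*If $k$ is transversal, then*

$$\pi_{k+1}\le\pi_k^{11/10},\qquad K_{k+1}\le C_1K_k.\tag{26}$$

*If $k$ is tangential, then there is $a_k\ge0$ such that*

$$\pi_{k+1}\le(\gamma+C_1a_k+\pi_k^{1/10})\pi_k,\qquad K_{k+1}\le\frac{\exp(\pi_k^{1/10})}{1+a_k^2}K_k.\tag{27}$$

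*Proof.* We omit the index $k$ and write $+$ for $k+1$.

(1) *Estimates for every iteration.* By (15) and (17), $d\ne0$, and any two of $e$, $\|d\|$, and $\omega$ have ratio $O_*(1)$. Also $\omega\le\pi\le1$. Lemma 7 gives $s\ne0$, $s=td+O_*(e^2)$, and $e_+\le CKe$. Furthermore, $y=Ms$, where

$$M=\int_0^1\nabla^2_{xx}\mathcal L(x+\zeta s,\lambda)\,d\zeta=W+O_*(e).$$

Since $E\preceq KH$, we have $M\preceq\mu'H$ with $\mu'=\mu+K\|M-W\|\le\bar K+2$. Lemma 3 gives $K_+\le CK$, and Lemma 2 gives

$$W\preceq(\mu'+K_+\|M-W\|)H_+=(\mu+O_*(e))H_+.$$

This proves (24). Both $(x,H)$ and $(x_+,H_+)$ are $(CK,CKe)$-bounded, so Lemmas 5 and 6 apply to them for small $(K,e)$. In particular, $\omega_+=O_*(\omega)$. Applying (15) and (17) to each pair with its own $K_j$ and $e_j$ proves (25).

(2) *Transversal iterations.* If $k+1$ is transversal, then (21) gives $\|d_+\|^{3/2}<v(x_+)\le C\|d\|^2$. Hence, whatever the type of $k$,

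$$\pi_+=\omega_+^{5/6}=O_*(\omega^{10/9})\le\pi^{11/10}.\tag{28}$$

If $k$ is transversal and $k+1$ is tangential, then $\pi_+=O_*(\omega)=O_*(\pi^{6/5})\le\pi^{11/10}$. This proves (26).

(3) *The matrix in a tangential iteration.* From now on, let $k$ be tangential. For $i\in T^+$, the equation $\xi_i=0$ reads

$$\nabla c_i(x)^Td=\chi_i(z-F(x))-\big(c_i(x)-\chi_iF(x)\big).$$

By (19), $F(x)=\mathcal L(x,\lambda^*)+O(v(x))=F^*+O(e^2+v(x))$. Thus (15), (19), and $v(x)\le\|d\|^{3/2}$ give $\nabla c_i(x^*)^Td=O_*(e^{3/2})$ on $T^+$. By (13),

$$Wd=d+O_*(e^{3/2}).\tag{29}$$

Let $\hat d=d/\|d\|$ and $\hat H=U(H,\hat d,\hat d)$. Let $\hat\theta$ be the damping factor of this update, and let $a=a_k$ be the number given by Lemma 4. By (21) and (29), both $s/(t\|d\|)$ and $y/(t\|d\|)$ equal $\hat d+O_*(e^{1/2})$.

When both vector arguments are within distance $1/2$ of $\hat d$, the denominators in (3) are at least $1/(4K)$, $\sigma/(4K)$, and $1-\sigma$. The other operations in (3) are sums, products, and a minimum. Hence $U(H,\cdot,\cdot)$ has Lipschitz constant $O_*(1)$ on this set, and

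$$H_+=\hat H+O_*(e^{1/2}).\tag{30}$$

Both $H_+$ and $\hat H$ are at least $E/(CK)$. The gradient $2(E+A)^{-1}-A^{-1}$ of $\ln K(A)$ is therefore $O_*(1)$ on the segment between them. Consequently,

$$K_+\le K(\hat H)\exp(O_*(e^{1/2}))\le\frac{\exp(\pi^{1/10})}{1+a^2}K.$$

(4) *The next direction.* Put $\delta=x_++d_+-x-d$, so that

$$d_+=\delta+(1-t)d+O_*(e^2).\tag{31}$$

Since $\hat Hd=\hat\theta d+(1-\hat\theta)Hd$, relations (29)–(31) give

$$H_+d_+-Hd+Ws=\hat H\delta-\big(t+(1-t)\hat\theta\big)(H-E)d+O_*(e^{3/2}).$$

The scalar coefficient lies in $[0,1]$. By the first relation in (16),

$$\|\delta\|_{\hat H}^2\le|\delta^T(H-E)d|+O_*(e^{5/2}).$$

By the second relation in (16), together with (24) and (30),

$$\|\delta\|^2\le(\bar K+2)\|\delta\|^2_{\hat H}+O_*(e^{5/2}).$$

Combining these two bounds with the Cauchy–Schwarz inequality and (10), we get

$$\|\delta\|^2_{E+\hat H}\le Ca\omega\|\delta\|_{E+\hat H}+O_*(e^{5/2}).$$

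Thus $\|\delta\|_{\hat H}\le Ca\omega+O_*(e^{5/4})$. By (30) and (31),

$$\omega_+\le(1-t)\|d\|_{\hat H}+Ca\omega+O_*(e^{5/4}).$$

From (10) and (21), we have $\|d\|_{\hat H}\le(1+2a)\omega$ and $1-t\le\min\{1,\gamma+Ca\}$. Hence

$$\omega_+\le(\gamma+Ca+\omega^{1/10})\omega.$$

This is the first inequality in (27) when $k+1$ is tangential. When $k+1$ is transversal, that inequality follows from (28). □

**Theorem 9.** *Suppose that (H 4.1)–(H 4.4) hold, and let $\kappa\ge1$. There are $\varepsilon>0$, $C>0$, and $\bar\gamma\in(0,1)$ such that the following is true under each of the rules (R1)–(R3). If*

$$\|x^0-x^*\|\le\varepsilon,\qquad \|H_0\|\le\kappa,\qquad \|H_0^{-1}\|\le\kappa,$$

*then Algorithm 1 is well defined, and it either stops at $x^*$ or converges to $x^*$. At every iteration,*

(1) $\|x^k-x^*\|+\|\lambda^k-\lambda^*\|\le C\bar\gamma^k\|x^0-x^*\|^{5/6}$;

(2) $W\preceq CH_k$, *so the matrices are uniformly positive definite on $S^*$;*

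(3) $\|H_k\|+\|H_k^{-1}\|\le C\big(\ln(1/\|x^k-x^*\|)\big)^C$ *whenever $x^k\ne x^*$.*

*Proof.* Choose $\bar K$ so that, after the normalization (13), all the permitted initial matrices satisfy $K(H_0)\le\bar K$. Then $W\preceq E\preceq\bar KH_0$. Take $p_0,\varepsilon_0,C_1$, and $\gamma$ from Lemmas 7 and 8. Put $\bar\gamma=(1+\gamma)/2$, and choose

$$P\ge p_0+4\qquad\text{with}\qquad \frac{C_1}{2\sqrt P}\le\frac{1-\gamma}{4}.$$

Define $V_k=K_k^P\pi_k$, so that $\pi_k\le V_k$. Choose $\bar V\in(0,1/3]$ so small that

$$\begin{gathered}C_1\bar V\le\varepsilon_0,\qquad C_1^P\bar V^{1/20}\le\bar\gamma,\qquad \sum_{j\ge0}(\bar\gamma^j\bar V)^{1/10}\le1,\\ \Big(\gamma+\frac{1-\gamma}4+\bar V^{1/10}\Big)\exp(P\bar V^{1/10})\le\bar\gamma.\end{gathered}\tag{32}$$

If $\varepsilon$ is small enough, then $K_0^{p_0}e_0\le\varepsilon_0$, and Lemma 5 gives $V_0\le Ce_0^{5/6}\le\bar V$.

We prove by induction that

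$$V_k\le\bar\gamma^kV_0,\qquad K_k^{p_0}e_k\le\varepsilon_0,\qquad W\preceq\Big(\bar K+\sum_{j<k}\pi_j^{1/10}\Big)H_k.\tag{33}$$

These relations hold for $k=0$. Assume that they hold up to $k$. By (15) and (17), the algorithm stops at iteration $k$ exactly when $x^k=x^*$. Otherwise, Lemma 8 applies, because the sum in (33) is at most one.

*Case A* ($k$ tangential). Since $(1+a_k^2)^P\ge\max\{1,2\sqrt P\,a_k\}$, (27) and (32) give

$$V_{k+1}\le\frac{\gamma+C_1a_k+\pi_k^{1/10}}{(1+a_k^2)^P}\exp(P\pi_k^{1/10})\,V_k\le\bar\gamma V_k.$$

*Case B* ($k$ transversal). By (26) and (32),

$$V_{k+1}\le C_1^PV_k^{11/10}\le\bar\gamma V_k^{21/20}.$$

In both cases, the first relation in (33) holds at $k+1$. The second follows from (25), since $K_{k+1}^{p_0}e_{k+1}\le C_1V_{k+1}\le\varepsilon_0$. The third follows from (24). This completes the induction, and assertions (1) and (2) follow from (25) and (33).

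Let $N_k$ be the number of transversal iterations before iteration $k$, and put $a_j=0$ for each transversal $j$. Cases A and B, together with $V_0\le1/3$, give

$$V_k\le\exp\big(-(21/20)^{N_k}\big).\tag{34}$$

Multiplying the matrix estimates in (26) and (27), we obtain

$$K_k\prod_{j<k}(1+a_j^2)\le3\bar KC_1^{N_k}.\tag{35}$$

Since $e_k\le C_1V_k$, (34) implies $(21/20)^{N_k}\le\ln(C_1/e_k)$. Substituting this in (35) proves assertion (3). □

## 5. Rate of Convergence

No further assumption is needed for the superlinear rate. If transversal iterations are frequent, (34) already gives fast convergence. If they are rare, (35) forces most of the numbers $a_j$ to be small.

**Theorem 10.** *Under the assumptions of Theorem 9, including those on $x^0$ and $H_0$, let rule (R1) or (R3) be used. Then there is a constant $C$ such that, at every iteration $k\ge2$,*

$$\|x^k-x^*\|+\|\lambda^k-\lambda^*\|\le\left(\frac{C\ln k}{k}\right)^{k/2}.\tag{36}$$

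*In particular, the convergence is R-superlinear.*

*Proof.* We keep the notation of the preceding proof. By (25), the left side of (36) is at most $C_1K_k^4\pi_k\le C_1V_k$.

*Case A* ($(21/20)^{N_k}\ge k^2$). By (34), $V_k\le\exp(-k^2)$, which implies (36).

*Case B* ($(21/20)^{N_k}<k^2$). Here $N_k\le41\ln k$. Put $b_j=a_j^2+\pi_j^{1/5}$. Since $\sum_j\pi_j^{1/5}\le1$, (35) gives a constant $C_2$ such that

$$K_k\le k^{C_2},\qquad \prod_{j<k}(1+b_j)\le k^{C_2}.$$

We have $\gamma=0$, so (26) and (27) both imply $\pi_{j+1}^2\le2C_1^2b_j\pi_j^2$. The inequality $b\le(1+b)\ln(1+b)$ and the arithmetic-geometric mean inequality yield

$$\prod_{j<k}b_j\le k^{C_2}\Big(\frac1k\sum_{j<k}\ln(1+b_j)\Big)^k\le k^{C_2}\Big(\frac{C_2\ln k}{k}\Big)^k.$$

As $\pi_0\le1$, we conclude that

$$C_1K_k^4\pi_k\le C_1k^{9C_2/2}\left(\frac{2C_1^2C_2\ln k}{k}\right)^{k/2}.$$

The polynomial factor is absorbed by enlarging $C$ in (36). □

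The result also applies to runs started far from the solution, provided that the matrices are controlled along one subsequence.

**Corollary 11.** *Suppose that (H 4.1)–(H 4.4) hold and that Algorithm 1 generates an infinite sequence from an arbitrary starting point. Assume that, along some subsequence, $x^k\to x^*$ and $\|H_k\|+\|H_k^{-1}\|$ is bounded. Then the whole sequence converges to $x^*$, R-superlinearly under (R1) and (R3), and at least R-linearly under (R2).*

*Proof.* Let $\kappa$ bound the matrices and their inverses on the subsequence. Some member of the subsequence is within the corresponding distance $\varepsilon$ of $x^*$. Apply Theorems 9 and 10 with this member as the initial pair. □

The following example shows that assertion (3) of Theorem 9 cannot be replaced by a uniform bound.

*Example 12.* Let $n=3$ and

$$F(x)=-x_1^2+x_1x_2+x_3^2,\qquad h_1(x)=x_1+x_1^2,\qquad h_2(x)=x_2.$$

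At $x^*=0$, both constraint multipliers vanish, $S^*$ is the third coordinate axis, and (H 4.1)–(H 4.4) hold. Use rule (R1) in these coordinates, with $H_0=E$ and $x^0=(x_1^0,0,0)^T$, where $x_1^0>0$ is small.

By induction, the third row and column of $H_k$ never change, the iterates stay on the first axis, and

$$x_1^{k+1}=\frac{(x_1^k)^2}{1+2x_1^k},\qquad y^k=s_1^k\,(-2+2\nu_k,\ 1,\ 0)^T,$$

where $\nu_k$ is the multiplier of $h_1$. Theorem 9 gives $|\nu_k|<1$, so $(s^k)^Ty^k<0$ and every update is damped. From $H_{k+1}s^k=\bar y^k$, we get

$$(H_k)_{11}=\sigma^k,\qquad (H_{k+1})_{21}=\theta_k+(1-\theta_k)(H_k)_{21}.$$

Thus $\theta_0\le(H_k)_{21}\le1$ for $k\ge1$. By positive definiteness,

$$\|H_k\|\ge(H_k)_{22}\ge\theta_0^2\sigma^{-k},\qquad \|H_k^{-1}\|\ge\sigma^{-k}.$$

Since $\ln(1/x_1^k)=O(2^k)$, both norms grow at least like a positive power of $\ln(1/\|x^k-x^*\|)$. Hence the matrix bound in Theorem 9 is sharp up to the value of its constants.

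## 6. Concluding Remarks

Under linear independence, strong second-order sufficiency, and Lipschitz second derivatives, the SQP method with Powell's damped BFGS update has been shown to converge locally from every positive definite initial matrix. The rate is R-superlinear with unit steps or with the corrected arc search. The usual uniform bounds on the matrices can fail, but the update itself maintains the one-sided bound $W\preceq CH_k$, and this is enough for the analysis.

The results have three limitations. The neighborhood depends on bounds for $H_0$ and $H_0^{-1}$, so global convergence of the unmodified method is not established. The superlinear estimate is an R-rate, and no Q-rate is claimed. For the line search without correction, where the Maratos effect may shorten the steps, only an R-linear rate is proved. It would be of interest to know whether a monotone search permits a neighborhood that is independent of $H_0$.
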